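# The law-invariant convex risk measures that admit distribution-free valid forecasts, and kernel type expectile forecasts for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-valued forecast $T_n$ of a loss $Y_{n+1}$ is valid for a risk measure $\rho$ if $\rho(Y_{n+1}-T_n)\le 0$. We determine all law-invariant convex risk measures for which validity can be guaranteed at every sample size, when the losses are bounded but neither their law nor their bound is known. For i.i.d. losses, two conditions on indicator variables are necessary and sufficient. They exclude the expected shortfall and the entropic risk measure. With a covariate in a separable semi-metric space, or with stationary data, validity can be combined with $L^1$ consistency on i.i.d. data if and only if, in addition, mixtures of acceptable laws are acceptable. The coherent risk measures that qualify are exactly the expectiles. For expectiles of order $p\ge1/2$ we give explicit forecasts that need only a first moment. For $n>p/(1-p)$, the smallest order at which the empirical expectile is valid for all exchangeable data is $p(n-1)/(n-2p)$. A similar change of order makes the functional kernel estimator locally valid once the total kernel weight is large enough. A recursive correction makes any integrable moving-window forecast valid under stationarity alone. For $p>1/2$, validity under stationarity has an unavoidable cost in mean squared error.

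*Keywords:* Expectiles, Risk measure, Functional data, Kernel type estimator, Distribution-free inference, Stationary process.

*2010 MSC:* 62G08, 62G15, 62M20, 91B30.

## 1. Introduction

The risk of a financial position is never known. In practice one holds a reserve $T_n$ computed from $n$ past observations. If $Y_{n+1}$ is the next loss, the reserve is sufficient for the risk measure $\rho$ when

$$\rho(Y_{n+1}-T_n)\le 0. \tag{1}$$

The risk in (1) is evaluated under the joint law of the sample and the new loss. We call such a forecast *valid*. For the expectile of order $p$ of Newey and Powell [18], inequality (1) says that the expected surplus of the reserve is at least $p/(1-p)$ times its expected deficit.

Mohammedi, Bouzebda and Laksaci [17] introduced a kernel estimator of the conditional expectile given a functional covariate. They proved its consistency and asymptotic normality under Lipschitz and small ball conditions, and its consistency under strong mixing. They prefer the expectile to the value at risk (VaR) and the expected shortfall (ES) because it is both coherent and elicitable [6, 24]. They interpret it as a threshold that secures a ratio of profit to loss, and they leave other types of time series open. This raises two questions. Does the *estimated* threshold secure that ratio? Could another risk measure offer the same guarantee?

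The left side of (1) was studied by Bignozzi and Tsanakas [7] under the name of residual estimation risk. Pitera and Schmidt [20] call an estimator unbiased when it vanishes, and they obtain such estimators in the Gaussian model. Without a model, conformal prediction [22] gives (1) for the VaR under exchangeability. Conformal risk control [3] extends this to other losses, provided that an upper bound on the loss is known.

The closest work is the recent preprint [1], which characterizes the risk functionals suited to conformal risk control for losses in a known interval. Quasi-convexity under mixtures is central there, and expectiles are among the examples. For time series, one has coverage bounds with an error governed by dependence coefficients [5], and long-run guarantees for online methods [11].

Financial losses have no known bound. Without one, there is no informative confidence bound even for a mean [4], so one might expect (1) to be unattainable for any tail-sensitive risk measure. This is not so. A rare large loss is as likely to appear in the sample as at the forecast date, and a reserve that reacts to it can pay for the occasions on which it is missed. Whether this compensation works depends on $\rho$.

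Our main results, Theorems 1 and 2, settle the question for every law-invariant convex risk measure, with losses bounded by an unknown constant and consistency understood in $L^1$ on i.i.d. data. In particular:

- No real-valued forecast is valid for the ES over all i.i.d. losses, whatever the sample size.
- Many other coherent risk measures have valid and consistent forecasts for i.i.d. losses.
- Once a covariate or serial dependence is allowed, the expectiles are the only coherent risk measures that keep this property.

Theorems 3–5 then give explicit expectile forecasts for integrable losses, including corrected versions of the estimator of [17].

Section 2 fixes the model and the hypotheses. Section 3 states the results, Section 4 compares the usual risk measures, and Section 5 lists open points. The proofs are in Section 6, and two auxiliary facts are in the Appendix.

## 2. Model and estimators

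### 2.1. Risk measures and the conditional expectile

Random variables represent losses, and the probability space is atomless. Unless stated otherwise, $\rho$ is a *law-invariant convex risk measure*. This means that $\rho$ is a nondecreasing convex real function of a bounded random variable, that it depends only on the law, and that $\rho(0)=0$ and $\rho(Z+c)=\rho(Z)+c$. It is *coherent* if it is also positively homogeneous. We write $\rho(P)$ for the risk of a law $P$, and we call $P$ *acceptable* if $\rho(P)\le0$.

For $p\in[1/2,1)$, put

$$q=1-p,\qquad \kappa=p/q,\qquad \psi(u)=pu_+-qu_-.$$

The expectile $e_p(Z)$ of an integrable variable $Z$ is the root $t$ of $\mathbb E\psi(Z-t)=0$. It is coherent, and $e_p(Z)\le0$ if and only if $\kappa\,\mathbb EZ_+\le\mathbb EZ_-$. We shall often use

$$\psi(u)-ps\le\psi(u-s)\le\psi(u)-qs,\qquad s\ge0. \tag{2}$$

The covariate $X$ takes values in a separable semi-metric space $(\mathcal F,d)$ with its Borel $\sigma$-field. We denote by $P_x$ the law of $Y$ given $X=x$, and we put $\theta(p;x)=e_p(P_x)$. Given weights $K_i=K(d(x,X_i)/h)$, the estimator $\widehat\theta_n(p;x)$ of [17] is the root $t$ of

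$$\sum_{i=1}^nK_i\,\psi(Y_i-t)=0. \tag{3}$$

### 2.2. Valid and consistent forecasts

A *forecast* is a real measurable function

$$T_n=T_n(X_1,Y_1,\dots,X_n,Y_n,X_{n+1})$$

that is bounded when the responses range over a bounded set. The case *without covariate* corresponds to a one-point space $\mathcal F$. A forecast is *valid* for a class of data if (1) holds for every member of the class. A sequence of forecasts is *consistent* if

$$\mathbb E\,\big|T_n-\rho(P_{X_{n+1}})\big|\longrightarrow0$$

for every i.i.d. sequence of pairs with bounded response.

In Sections 3.1 and 3.2, each class consists of all data of the stated type with bounded responses, and the forecast does not know the bound. Stationarity is meant in the strict sense. For validity we use only that the first $n$ pairs and the last $n$ pairs among the $n+1$ have the same law. Exchangeable data have this property.

### 2.3. Hypotheses and notation

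We write $W$ for the Wasserstein distance of order one. The hypotheses concern $\rho$ only.

**(H1)** For every $M>0$, $\rho(M\mathbb 1_A)\to0$ as $\mathbb P(A)\to0$.

**(H2)** For every event $B$ with $\mathbb P(B)>0$, $\rho(-N\mathbb 1_B)\to-\infty$ as $N\to\infty$.

**(H3)** Every mixture of two acceptable laws is acceptable.

*Some comments*

- (H1) says that a fixed loss becomes negligible as it becomes rare. (H2) says that a large enough gain, however rare, can offset a sure loss.
- (H3) is quasi-convexity under mixtures. It is familiar from Weber [23] and from [1].
- Expectiles satisfy all three conditions. Indeed, $e_p(Z)\le\kappa\,\mathbb EZ_+$, we have $e_p(-\mathbb 1_B)<0$, and the constraint $\mathbb E\psi(Z)\le0$ is linear in the law of $Z$.

## 3. Main results

### 3.1. Independent case

**Theorem 1.** *Let $\rho$ be a law-invariant convex risk measure, and suppose there is no covariate.*

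*(a) The following are equivalent.*

1. *For at least one $n$, some forecast is valid for i.i.d. data.*
2. *There is a consistent sequence of forecasts, valid for i.i.d. data at every $n\ge1$.*
3. *(H1) and (H2) hold.*

*(b) Suppose $\rho$ is coherent. A forecast with $T_n(0,\dots,0)=0$ that is valid for i.i.d. data exists for some $n$ if and only if $\rho\le e_p$ for some $p\in[1/2,1)$. In that case there is a consistent sequence, valid for i.i.d. data at every $n\ge2$ and equivariant under increasing affine maps.*

The proof is in Section 6. Statement 1 asks for no accuracy at all. If (H1) or (H2) fails, no reserve is valid, however conservative it is made.

### 3.2. Dependent case and conditional risk

**Theorem 2.** *Let $\rho$ be a law-invariant convex risk measure. Let $\mathcal F$ be a separable semi-metric space containing two points at positive distance. The following are equivalent.*

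1. *With covariates in $\mathcal F$, there is a consistent sequence of forecasts, valid for stationary data at every $n\ge1$.*
2. *With covariates in $\mathcal F$, there is a consistent sequence of forecasts, valid for i.i.d. pairs at all large $n$.*
3. *Without covariate, there is a consistent sequence of forecasts, valid for exchangeable data at all large $n$.*
4. *(H1), (H2) and (H3) hold.*

*If $\rho$ is coherent, these statements hold if and only if $\rho=e_p$ for some $p\in[1/2,1)$.*

The proof is in Section 6. Statement 1 involves no mixing condition, no small ball condition, and no continuity of $x\mapsto P_x$.

The VaR is not convex, but it is covered by the following observation.

**Proposition 1.** *Let $\rho$ satisfy the axioms of Section 2.1, except possibly convexity. If, for some $n$, a forecast without covariate is valid for stationary data, then (H2) holds. In particular, no forecast is valid for the VaR over all stationary data.*

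### 3.3. Application to expectile forecasts

From now on, validity refers to $e_p$, and the responses need only be integrable. The first result is the expectile counterpart of the conformal correction of a quantile level.

**Theorem 3.** *Let $Y_1,\dots,Y_{n+1}$ be exchangeable and integrable, and let $\lambda\ge1$. Let $T_n$ be the empirical expectile of $Y_1,\dots,Y_n$ of order $\lambda/(1+\lambda)$. Put $\mathcal L=\mathbb E(Y_{n+1}-T_n)_+$ and $\mathcal G=\mathbb E(T_n-Y_{n+1})_+$. Then*

$$\frac{n\lambda}{n-1+\lambda}\,\mathcal L\ \le\ \mathcal G\ \le\ \lambda\left(1-\frac{\lambda^2-1}{(n-1+\lambda)(n\lambda+1)}\right)\mathcal L, \tag{4}$$

*and both constants are attained. If $n>\kappa$, the smallest order at which the empirical expectile is valid for all exchangeable integrable data is*

$$p_n=\frac{p\,(n-1)}{n-2p}. \tag{5}$$

*The same order is the smallest one for i.i.d. data. If $n<\kappa$, no forecast with $T_n\le\max_{i\le n}Y_i$ is valid for i.i.d. data.*

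**Remark 1.** Take $\lambda=\kappa>1$. The upper bound in (4) shows that the uncorrected empirical expectile is invalid whenever the responses are not almost surely all equal.

We now localize at a curve $x$. Let $0\le K\le1$ be measurable. The bandwidth $h$, and the semi-metric itself, may be chosen by any measurable rule that is symmetric in $X_1,\dots,X_{n+1}$ and ignores the responses. Put $S=\sum_{i=1}^{n+1}K_i$. On the event $\{S>\kappa+1\}$, define

$$\lambda=\frac{\kappa(S-1)}{S-1-\kappa},\qquad T_n(x)=\widehat\theta_n\Big(\frac{\lambda}{1+\lambda};x\Big).$$

**Theorem 4.** *Let the $n+1$ pairs be exchangeable, with integrable responses. On $\{S>\kappa+1\}$, put*

$$\mathcal L=\mathbb E\big[K_{n+1}(Y_{n+1}-T_n(x))_+\mid S\big],\qquad \mathcal G=\mathbb E\big[K_{n+1}(T_n(x)-Y_{n+1})_+\mid S\big].$$

*Then, almost surely on this event,*

$$\kappa\,\mathcal L\le\mathcal G\le\frac{\kappa S}{S-1-\kappa}\,\mathcal L \tag{6}$$

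*and*

$$0\le T_n(x)-\widehat\theta_n(p;x)\le\frac{\kappa^2}{S-1-\kappa}\cdot\frac{\sum_{i\le n}K_i\,(Y_i-\widehat\theta_n(p;x))_+}{\sum_{i\le n}K_i}. \tag{7}$$

**Remark 2.** For the indicator kernel, (6) gives validity conditionally on the new curve falling in the ball $B(x,h)$. Write $\phi_x(h)=\mathbb P(X\in B(x,h))$. Suppose that $S$ is of order $n\phi_x(h)\to\infty$ and that the last ratio in (7) is bounded in probability. Then the correction is $O_{\mathbb P}(1/(n\phi_x(h)))$. It does not affect a limit law at the scale $(n\phi_x(h))^{-1/2}$, such as Theorem 2 of [17].

For time series, let $f_t$ be an integrable forecast of $Y_t$, given by a fixed function of $X_t$ and the $m$ preceding pairs. One example is the estimator (3) on a moving window, with any data-driven bandwidth, and with the window mean used when all weights vanish. Let $n=m+k$ and $R_l=Y_{m+l}-f_{m+l}$. For $0<\eta\le1$, put $\gamma=(1-\eta q)^k$ and

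$$U_0=0,\qquad U_l=U_{l-1}+\eta\,\psi(R_l-U_{l-1}),\qquad T_n=f_{n+1}+U_k+\frac{\kappa\gamma}{k}\sum_{l=1}^k(R_l)_+ . \tag{8}$$

The recursion is the constant-step gradient scheme used for quantiles in [2, 11] and studied for expectiles in [16]. The last term of $T_n$ turns its approximate calibration into an exact inequality.

**Theorem 5.** *For every stationary sequence with integrable responses, the forecast (8) satisfies*

$$-\kappa\gamma\,\mathbb E|R_1|\le\mathbb E\psi(Y_{n+1}-T_n)\le0. \tag{9}$$

*Now take $k\ge2$ and $\eta=\min\{1,\,2\log k/(qk)\}$, so that $\gamma\le k^{-2}$ for large $k$. Then*

$$\|T_n-\theta(p;X_{n+1})\|_r\le(1+2\kappa)\,\|f_{n+1}-\theta(p;X_{n+1})\|_r+\varepsilon_k, \tag{10}$$

*where $\varepsilon_k$ does not depend on $f$, in each of the following cases.*

- *If the sequence is ergodic, (10) holds with $r=1$ and $\varepsilon_k\to0$.*
- *If $\mathbb EY^2<\infty$ and $\psi(Y_t-\theta(p;X_t))$ has absolutely summable autocovariances, (10) holds with $r=2$ and $\varepsilon_k=O(\sqrt{\log k/k})$.*

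The correction (5) costs nothing to first order. For $p>1/2$, no correction that is valid under stationarity has this property. Denote by

$$\sigma^2(P)=\mathbb E\psi^2(Y-e_p(P))\big/\big(\mathbb E\psi'(Y-e_p(P))\big)^2$$

the asymptotic variance of the empirical expectile, for a law $P$ with no atom at $e_p(P)$.

**Proposition 2.** *Let $p>1/2$. There are $\delta>0$ and a compact set $\Gamma$ of laws on $\{0,1,2\}$ with the following property. Every sequence of forecasts without covariate that is valid for all stationary $\{0,1,2\}$-valued data satisfies, under i.i.d. sampling,*

$$\liminf_{n\to\infty}\ \sup_{P\in\Gamma}\ \frac{n\,\mathbb E_P\big(T_n-e_p(P)\big)^2}{\sigma^2(P)}\ge1+\delta.$$

At $p=1/2$ there is no such cost, since the sample mean is valid for all stationary integrable data.

## 4. On the impact of the results in financial risk analysis

### 4.1. Expectile versus expected shortfall and value at risk

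For the ES with tail probability $\alpha<1$, we have $\rho(-N\mathbb 1_B)=0$ whenever $\mathbb P(B)\le1-\alpha$. For the entropic risk measure $\log\mathbb Ee^Z$, we have $\rho(-N\mathbb 1_B)\ge\log(1-\mathbb P(B))$. Both violate (H2), so neither has a valid forecast, even for i.i.d. losses. The VaR has valid forecasts under exchangeability for large enough $n$ [22], but none under stationarity.

A coherent distortion risk measure with distortion $g$ satisfies (H1) and (H2) exactly when $g(0+)=0$ and $g(u)<1$ for $u<1$. So any proper convex combination of the mean and the ES falls under Theorem 1. It is not an expectile, and it fails Theorem 2.

Outside the coherent class, consider the shortfall risk $\inf\{t:\mathbb E\ell(Z-t)\le0\}$, where $\ell$ is convex and increasing with $\ell(0)=0$. It satisfies (H1)–(H3) exactly when $\ell$ is unbounded below.

### 4.2. Backtesting

The inequality $\mathbb E\psi(Y_{n+1}-T_n)\le0$ is the null hypothesis of the one-sided unconditional backtest for expectiles [19]. By Theorem 5, a moving-window forecast can be made to satisfy it for every stationary integrable series.

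The correction in Theorem 3 can be substantial. For $p=0.99$ and $n=250$, the nominal ratio of gain to loss is $99$, while the uncorrected empirical expectile guarantees only about $71$. The corrected order is $p_n\approx0.9939$.

## 5. Conclusion and perspectives

Among law-invariant coherent risk measures, the expectiles are the only ones whose conditional version can be forecast consistently with a distribution-free finite-sample guarantee. This supports the choice made in [17] by a property of the forecasts themselves.

The results have limits. Like conformal coverage, validity is an average over the training sample, and it does not hold conditionally on $X_{n+1}=x$. The general constructions in Theorems 1(a) and 2 prove existence and are not designed for practical use. We have not classified non-convex risk measures, and we have not determined the best constant in Proposition 2.

## 6. Demonstration of the results

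We use repeatedly the inequality $\rho(\mathbb E[Z\mid\mathcal A])\le\rho(Z)$, recalled as (16) in the Appendix. By law invariance, the probability space may be enlarged whenever this is convenient.

**Lemma 1.** *Assume (H1), and let $M>0$.*

*(a) If $|U|\le M$, $V$ is bounded and $0<\delta<1$, then $\rho(U+V)\le\rho(U)+2M\delta+\delta\rho(V/\delta)$.*

*(b) On the laws on $[-M,M]$, $\rho$ is uniformly continuous for $W$. If $\widehat P_k$ is the empirical law of $k$ independent draws from such a law $P$, then $\rho(\widehat P_k)-\rho(P)\to0$ in probability, uniformly in $P$.*

*(c) Under (H2), there is $N(M)\geq 0$ such that $\rho(M\mathbb 1_A-N(M)\mathbb 1_B)\le1$ for all events with $\mathbb P(A)\le\mathbb P(B)$.*

*(d) Under (H3), an arbitrary mixture of laws on $[-M,M]$ with risk at most $r$ has risk at most $r$.*

**Proof of Lemma 1.** (a) Write $U+V=(1-\delta)U+\delta(U+V/\delta)$. Then use convexity, $U\le M$ and $\rho(U)\ge-M$.

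(b) Couple $Z$ and $Z'$ optimally, and let $A=\{Z-Z'>\delta\}$. Then $\mathbb P(A)\le\mathbb E|Z-Z'|/\delta$ and $Z\le Z'+\delta+2M\mathbb 1_A$. By (a),

$$\rho(Z)\le\rho(Z')+(2M+1)\delta+\delta\rho(2M\mathbb 1_A/\delta).$$

By (H1), the last term is at most $\delta$ once $\mathbb E|Z-Z'|$ is small enough. The second claim follows from $\mathbb EW(\widehat P_k,P)\le M/\sqrt k$.

(c) Choose $u\in(0,1)$ such that $\rho(M\mathbb 1_A)\le1$ whenever $\mathbb P(A)\le u$. Choose $N$ such that $\rho(-N\mathbb 1_B)\le-M$ whenever $\mathbb P(B)\ge u$. If $\mathbb P(A)\le u$, the claim is clear. Otherwise $\mathbb P(B)>u$, and the risk is at most $M+\rho(-N\mathbb 1_B)\le0$.

(d) The set of these laws is convex by (H3) and translation. It is weakly compact by (b). It therefore contains its barycentres. □

The next lemma removes the need for a known bound. Assume (H1) and (H2). For an integer $j\ge2$, put

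$$\delta=j^{-2},\qquad Y'=\max\{-j,\min(Y,j)\},\qquad H=\sum_{i\ge j}a_i\mathbb 1_{\{Y_n>i\}},\qquad a_i=\delta2^{-i}N(2^i/\delta).$$

**Lemma 2.** *Let $Y_n$ and $Y_{n+1}$ be bounded with the same law. Suppose that bounded random variables $G,U,V_0$ satisfy*

$$Y'_{n+1}-G\le U+V_0,\qquad |U|\le M,\qquad\rho(U)\le r,\qquad\rho(2V_0/\delta)\le1.$$

*Then $T=G+H+r+(2M+1)\delta$ satisfies $\rho(Y_{n+1}-T)\le0$.*

**Proof of Lemma 2.** We have $Y\le Y'+\sum_{i\ge j}\mathbb 1_{\{Y>i\}}$. Hence $Y_{n+1}-G-H\le U+V$, where

$$V=V_0+\sum_{i\ge j}V_i,\qquad V_i=\mathbb 1_{\{Y_{n+1}>i\}}-a_i\mathbb 1_{\{Y_n>i\}}.$$

Only finitely many $V_i$ are nonzero. Lemma 1(c) gives $\rho(2^iV_i/\delta)\le1$. The weights $1/2$ and $2^{-i}$, $i\ge j$, sum to at most one. Convexity and $\rho(0)=0$ therefore give $\rho(V/\delta)\le1$. Lemma 1(a) concludes the proof. □

Taking $G=j=2$ and $U=V_0=0$ gives a forecast that is valid for stationary data at every $n\ge1$. We use it for the finitely many sample sizes not covered by the constructions below.

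**Proof of Theorem 1.** (a) The implication $2\Rightarrow1$ is trivial.

*Proof of $1\Rightarrow3$.* Let $c=T_n(0,\dots,0)$. Let the $Y_i$ be i.i.d., equal to $M$ with probability $\varepsilon$ and to $0$ otherwise. Put

$$B=\{Y_i=M\text{ for some }i\le n\},\qquad A=B^c\cap\{Y_{n+1}=M\}.$$

Let $N$ be the maximum of $T_n-c$ over $\{0,M\}^n$. It is nonnegative and does not depend on $\varepsilon$. Since $Y_{n+1}-T_n+c\ge M\mathbb 1_A-N\mathbb 1_B$, validity gives

$$\rho(M\mathbb 1_A-N\mathbb 1_B)\le c.$$

Conditioning on $\sigma(A)$, and separately on $\sigma(B)$, yields

$$\rho(M\mathbb 1_A)\le c+\frac{N\,\mathbb P(B)}{1-\mathbb P(A)},\qquad\rho\big(-(N+M\varepsilon)\mathbb 1_B\big)\le c-M\varepsilon. \tag{11}$$

Let $\Lambda(M)$ be the monotone limit of $\rho(M\mathbb 1_A)$ as $\mathbb P(A)\downarrow0$. Letting $\varepsilon\to0$ in the first inequality gives $0\le\Lambda(M)\le c$ for all $M$. The function $\Lambda$ is convex and $\Lambda(0)=0$, so it vanishes identically. This is (H1).

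In the second inequality, fix $\varepsilon$ and let $M\to\infty$. Since $\mathbb P(B)=1-(1-\varepsilon)^n$ can take any value in $(0,1)$, we obtain (H2).

*Proof of $3\Rightarrow2$.* Fix $j$. Let $G$ be the risk of the empirical law of $Y'_1,\dots,Y'_n$, and let $A=\{\rho(Y')-G>\delta\}$. Then $Y'_{n+1}-G\le U+V_0$ with

$$U=Y'_{n+1}-\rho(Y')+\delta,\qquad V_0=2j\mathbb 1_A.$$

Here $|U|\le2j+1$ and $\rho(U)=\delta$. By Lemma 1(b) and (H1), there is $n_j$, independent of the law, such that $\rho(2V_0/\delta)\le1$ for $n\ge n_j$. Lemma 2 shows that $T_n=G+H+(4j+4)\delta$ is valid for these $n$.

Take $n_j$ strictly increasing, and at size $n$ use the largest $j$ with $n_j\le n$. For a fixed bounded law, eventually $Y'=Y$ and $H=0$. Since $(4j+4)\delta\to0$, consistency follows from Lemma 1(b).

(b) For necessity, apply (11) with $c=0$ and $M=1$. Recall that $\mathbb P(A)=\varepsilon(1-\varepsilon)^n$ and $\mathbb P(B)\le n\varepsilon$. The first inequality bounds $\rho(\mathbb 1_A)$ by a multiple of $\mathbb P(A)$ when $\mathbb P(A)$ is small, and hence for all $A$. The second gives $\rho(-\mathbb 1_B)\le-\mathbb P(B)/(n(N+1))$. So for some $C\ge1$ and all events,

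$$\rho(\mathbb 1_A)\le C\,\mathbb P(A),\qquad\rho(-\mathbb 1_B)\le-\mathbb P(B)/C.$$

For a finitely valued $Z$, write $Z_+$ and $Z_-$ as positive combinations of indicators. Sublinearity gives $\rho(Z)\le C\,\mathbb EZ_+-\mathbb EZ_-/C$. Applying this to $Z-e_p(Z)$ with $\kappa=C^2$ gives $\rho(Z)\le e_p(Z)$. Uniform approximation extends the inequality to bounded $Z$.

Conversely, let $\rho\le e_p$. Then $\rho(Z)-\rho(Z')\le e_p(Z-Z')\le\kappa\,\mathbb E|Z-Z'|$, so $\rho$ is $\kappa$-Lipschitz for $W$. Let $\widehat P$ and $\widehat P'$ be the empirical laws of two disjoint blocks of length $\lfloor n/2\rfloor$, and put

$$T_n=\rho(\widehat P)+\kappa^2W(\widehat P,\widehat P').$$

This forecast is equivariant and consistent. Jensen's inequality gives $\mathbb EW(\widehat P,P)\le\mathbb EW(\widehat P,\widehat P')$. By (2),

$$\mathbb E\psi(\rho(P)-T_n)\le p\kappa\,\mathbb EW(\widehat P,P)-q\kappa^2\,\mathbb EW(\widehat P,\widehat P')\le0.$$

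Hence $\rho(Y_{n+1}-T_n)\le\rho(Y_{n+1}-\rho(P))+e_p(\rho(P)-T_n)\le0$. □

**Proof of Theorem 2.** Statement 1 implies statement 2. It also implies statement 3, on taking a constant covariate.

*Proof of $2\Rightarrow4$ and $3\Rightarrow4$.* Theorem 1 gives (H1) and (H2). Let $P_0,P_1$ be acceptable, and let $J\in\{0,1\}$ be a nondegenerate random label.

Under statement 2, take i.i.d. pairs whose covariate has two values $x_0,x_1$ at positive distance, with conditional laws $P_0,P_1$. Let $J$ be the label of $X_{n+1}$. Under statement 3, take responses that are i.i.d. with law $P_J$ given $J$.

In both cases $\mathbb E[T_n\mid J,Y_{n+1}]=t_n(J)$ for some function $t_n$, and consistency gives $t_n(i)\to\rho(P_i)\le0$. Conditioning in (1) yields $\rho(Y_{n+1}-t_n(J))\le0$. Therefore $\rho(Y_{n+1})\le\max_it_n(i)$. The law of $Y_{n+1}$ is the given mixture, so (H3) follows as $n\to\infty$.

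*Proof of $4\Rightarrow1$: construction.* Fix $j$ and put $k=\lfloor n/3\rfloor$. From the $2k$ consecutive pairs ending at time $s$, build a function $g_s=f+b$ on $\mathcal F$ in two steps.

- From the first $k$ pairs, compute the partition estimator $f$ of Lemma 3 in the Appendix, using the truncated responses. Then $|f|\le j$.
- From the next $k$ pairs, compute the risk of the empirical law of $Y'_i-f(X_i)$. Let $b\in[0,2j]$ be its positive part.

Let $\widehat Q$ be the empirical law of the $k$ backtest residuals

$$Y'_{2k+l}-g_{2k}(X_{2k+l}),\qquad1\le l\le k.$$

It is carried by $[-4j,4j]$. Put $B=\{\rho(\widehat Q)>\delta\}$ and $a=(\delta/2)N(16j/\delta)$. The forecast is

$$T_n=\frac1k\sum_{l=1}^kg_{n+1-l}(X_{n+1})+a\mathbb 1_B+H+(8j+2)\delta. \tag{12}$$

*Validity.* Let $L$ be uniform on $\{1,\dots,k\}$ and independent of the data. Put $R=Y'_{n+1}-g_{n+1-L}(X_{n+1})$. Given $L=l$, stationarity shows that $R$ has the law of the $l$-th backtest residual. So the law of $R$ is

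$$\mathbb E\widehat Q=(1-\pi)Q_0+\pi Q_1,\qquad\pi=\mathbb P(B),$$

where $Q_0=\mathbb E[\widehat Q\mid B^c]$ and $Q_1=\mathbb E[\widehat Q\mid B]$. A conditional law given a null event is taken to be the point mass at zero. Lemma 1(d) gives $\rho(Q_0)\le\delta$.

On an enlarged space, realize this mixture by an event $A$ of probability $\pi$ such that $R$ has law $Q_0$ given $A^c$. Let $U=R$ on $A^c$. On $A$, let $U$ be an independent draw from $Q_0$. Then $U$ has law $Q_0$, and $R\le U+8j\mathbb 1_A$.

Since $\mathbb P(A)=\mathbb P(B)$, Lemma 1(c) shows that $V_0=8j\mathbb 1_A-a\mathbb 1_B$ satisfies $\rho(2V_0/\delta)\le1$. This holds whatever the dependence between $A$ and $B$. Apply Lemma 2 with

$$G=g_{n+1-L}(X_{n+1})+a\mathbb 1_B,\qquad M=4j,\qquad r=\delta.$$

It gives a valid randomized forecast. Conditioning on the $n+1$ pairs turns this forecast into (12) and does not increase the risk.

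*Consistency.* Let the pairs be i.i.d. Given the first $k$ pairs, the residuals $Y'_i-f(X_i)$ in the second and third blocks are i.i.d. on $[-2j,2j]$. Denote their empirical laws by $\widehat P_2$ and $\widehat P_3$. Then

$$\rho(\widehat Q)=\rho(\widehat P_3)-b\le\rho(\widehat P_3)-\rho(\widehat P_2).$$

By Lemma 1(b), there is $n_j$, independent of the law, such that $a\,\mathbb P(B)\le1/j$ for $n\ge n_j$. Choose $j=j(n)\to\infty$ as in the proof of Theorem 1.

Fix a law with $|Y|\le M$, and write $\theta(x)=\rho(P_x)$. Eventually there is no truncation, $H=0$, $|f|\le M$ and $b\le2M$. Lemma 3 gives $\mathbb E|f(X)-\theta(X)|\to0$, where $X$ is an independent covariate. Hence the $W$-distance from $\widehat P_2$ to the law of $Y-\theta(X)$ tends to zero in mean.

That law is a mixture of laws of zero risk, so it is acceptable by Lemma 1(d). Lemma 1(b) then gives $\mathbb Eb\to0$. The functions $g_{n+1-l}$ have a common law and are independent of $X_{n+1}$. Therefore (12) is consistent.

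*The coherent case.* Expectiles satisfy (H1)–(H3). The converse is a one-sided version of the characterizations in [6, 9, 23], and we give a direct proof. Define

$$\kappa=\inf\{\mathbb EZ_-/\mathbb EZ_+:\ Z\text{ finitely valued},\ \rho(Z)\le0,\ \mathbb EZ_+>0\}.$$

By (H1), the set is nonempty: take $Z=\mathbb 1_A-\rho(\mathbb 1_A)$ with $\mathbb P(A)$ small. Also $\kappa\ge1$, because $\mathbb EZ\le\rho(Z)$.

Fix $r>\kappa$ and an acceptable $Z^0$ in this set with ratio $r_0<r$. For $a,b>0$, let $\mu_{a,b}$ put mass $u=b/(b+ra)$ at $a$ and mass $1-u$ at $-b$. We claim that $\mu_{a,b}$ is acceptable.

Mix the law of $Z^0$, with weight $\min(u,1-u)$, with the point mass at zero. By (H3), this gives an acceptable variable $Z^1$. Choose an event $A$ of probability $u$ that contains $\{Z^1>0\}$ and is disjoint from $\{Z^1<0\}$. A positive multiple of $\mathbb E[Z^1\mid\sigma(A)]$ equals $a$ on $A$ and $-r_0b/r\ge-b$ on $A^c$. The claim follows by monotonicity.

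Now let $Z$ be finitely valued with $\mathbb EZ_-=r\,\mathbb EZ_+>0$. Let it take the positive values $a_i$ with probabilities $\pi_i$, and the negative values $-b_l$ with probabilities $\pi'_l$. Its law is a mixture of the point mass at zero and the laws $\mu_{a_i,b_l}$, the latter with weights

$$\pi_i\pi'_l\,(b_l+ra_i)/\mathbb EZ_-.$$

So $Z$ is acceptable. Since nonpositive variables are also acceptable, every finitely valued $Z$ with $\mathbb EZ_->\kappa\,\mathbb EZ_+$ is acceptable.

With $p=\kappa/(1+\kappa)$, this proves $\rho\le e_p$ on finitely valued variables. The definition of $\kappa$, applied to $Z-\rho(Z)$, proves the reverse inequality. Uniform approximation completes the proof. □

**Proof of Proposition 1.** Fix $a>0$ and an integer $L>n$. Put $y_1=\dots=y_n=0$, and

$$y_{t+1}=T_n(y_{t-n+1},\dots,y_t)+a,\qquad n\le t<L.$$

Extend this sequence with period $L$ and start it at a uniform random phase. The resulting process is bounded and stationary. The residual $Y_{n+1}-T_n$ equals $a$ outside an event $B$ of probability $n/L$, and it is at least $-N$ on $B$ for some $N\ge0$.

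Validity gives $\rho(-(a+N)\mathbb 1_B)\le-a$. Since $a$ and $L$ are arbitrary, (H2) follows. The VaR of $-N\mathbb 1_B$ is zero when $\mathbb P(B)$ is small, so the VaR violates (H2). □

**Proof of Theorem 3.** Put $\psi_\lambda(u)=\lambda u_+-u_-$. Fix $y_1,\dots,y_{n+1}$, and let $t_i$ be the root of the decreasing function

$$\varphi_i(t)=\sum_{l\ne i}\psi_\lambda(y_l-t).$$

By exchangeability, it suffices to prove (4) with $\mathcal L=\sum_i(y_i-t_i)_+$ and $\mathcal G=\sum_i(t_i-y_i)_+$.

We may assume that the $y_i$ are not all equal. After a translation, $\sum_i\psi_\lambda(y_i)=0$. Put $s=\sum_i(y_i)_+$, so that $\sum_i(y_i)_-=\lambda s$ and $\varphi_i(0)=-\psi_\lambda(y_i)$. If $y_i=0$, then $t_i=0$. Otherwise $t_i$ and $y_i$ have opposite signs. Let

$$D=n+1+(\lambda-1)\,\#\{i:y_i>0\}\ge n+\lambda.$$

Away from the data points, $-\varphi_i'(t)=n+(\lambda-1)\,\#\{l\ne i:y_l>t\}$.

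If $y_i>0$, then on $(t_i,0)$ this slope is at least $D-\lambda$. It is at most $\lambda(n-1)+1$, because $\min_{l\ne i}y_l\le t_i$. Since $\varphi_i(0)=-\lambda y_i$,

$$\frac{\lambda n+1}{\lambda(n-1)+1}\,y_i\le y_i-t_i\le\frac D{D-\lambda}\,y_i .$$

If $y_i<0$, then on $(0,t_i)$ the slope is at most $D-1$. It is at least $n-1+\lambda$, because $\max_{l\ne i}y_l\ge t_i$. Since $\varphi_i(0)=|y_i|$,

$$\frac D{D-1}\,|y_i|\le t_i-y_i\le\frac{n+\lambda}{n-1+\lambda}\,|y_i| .$$

Summing these inequalities gives

$$\lambda\,\frac{D-\lambda}{D-1}\le\frac{\mathcal G}{\mathcal L}\le\lambda\,\frac{(n+\lambda)(\lambda(n-1)+1)}{(n-1+\lambda)(\lambda n+1)} .$$

The left side is nondecreasing in $D$, so it is at least $n\lambda/(n-1+\lambda)$. The right side equals the upper constant in (4).

A uniform random permutation of $(1,0,\dots,0)$ attains the lower constant. A uniform random permutation of $(1,-\lambda,0,\dots,0)$ attains the upper one.

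For i.i.d. Bernoulli$(\varepsilon)$ data and any $\lambda>0$, the ratio $\mathcal G/\mathcal L$ tends to $n\lambda/(n-1+\lambda)$ as $\varepsilon\to0$. For $n>\kappa$, this quantity is at least $\kappa$ exactly when $\lambda\ge\kappa(n-1)/(n-\kappa)$, which is (5).

Finally, suppose $T_n\le\max_{i\le n}Y_i$, and put $c=-T_n(0,\dots,0)\ge0$. If $c>0$, validity fails for the zero sequence. If $c=0$, Bernoulli data give $\mathcal L\ge\varepsilon(1-\varepsilon)^n$ and $\mathcal G\le n\varepsilon$. Validity then forces $n\ge\kappa$. □

**Proof of Theorem 4.** The quantities $S$ and $\lambda$ are symmetric in the pairs, and a permutation of the pairs permutes the weights. It therefore suffices to argue with fixed weights and responses.

Translate the responses so that $\sum_{i\le n+1}K_i\psi_\lambda(y_i)=0$, and put $s=\sum_iK_i(y_i)_+$. Let $t_i$ be the root of $\sum_{l\ne i}K_l\psi_\lambda(y_l-t)$. This function equals $-K_i\psi_\lambda(y_i)$ at zero, and it decreases with slope at least $S-1$ in absolute value. Thus $y_it_i\le0$ and $|t_i|\le|\psi_\lambda(y_i)|/(S-1)$. It follows that

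$$s\le\sum_iK_i(y_i-t_i)_+\le s\Big(1+\frac\lambda{S-1}\Big)=\frac{\lambda s}\kappa,\qquad\lambda s\le\sum_iK_i(t_i-y_i)_+\le\frac{\lambda sS}{S-1}.$$

Taking conditional expectations given $S$ proves (6).

For (7), write $\widehat\theta=\widehat\theta_n(p;x)$. The function $t\mapsto\sum_{i\le n}K_i\psi_\lambda(Y_i-t)$ takes the value $(\lambda-\kappa)\sum_{i\le n}K_i(Y_i-\widehat\theta)_+$ at $\widehat\theta$. It decreases with slope at least $\sum_{i\le n}K_i$ in absolute value. Since $\lambda-\kappa=\kappa^2/(S-1-\kappa)$, (7) follows. □

**Proof of Theorem 5.** Put $\beta=1-\eta q$. Each map $u\mapsto u+\eta\psi(R-u)$ is nondecreasing and $\beta$-Lipschitz.

Let $U'_k$ be the result of running the recursion from zero on $R_2,\dots,R_{k+1}$. By stationarity, it has the law of $U_k$. The variable $U_{k+1}$ results from the same $k$ maps, started from $\eta\psi(R_1)$. So $U_{k+1}-U'_k$ lies between $0$ and $\gamma\eta\psi(R_1)$. Moreover,

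$$\eta\,\mathbb E\psi(R_{k+1}-U_k)=\mathbb E(U_{k+1}-U_k)=\mathbb E(U_{k+1}-U'_k).$$

Consequently,

$$-\gamma q\,\mathbb E(R_1)_-\le\mathbb E\psi(R_{k+1}-U_k)\le\gamma p\,\mathbb E(R_1)_+ . \tag{13}$$

The last term of (8) is nonnegative and has mean $\kappa\gamma\,\mathbb E(R_1)_+$. Combining (13) with (2) gives (9).

For (10), put $\xi_l=Y_{m+l}-\theta(p;X_{m+l})$ and $Z_l=\psi(\xi_l)$, so that $\mathbb EZ_l=0$. Let $\Delta=\|R_1-\xi_1\|_r$, which is the norm on the right side of (10). Let $\widetilde U_l$ be the recursion run on the $\xi_l$. Then

$$|U_l-\widetilde U_l|\le\beta|U_{l-1}-\widetilde U_{l-1}|+\eta p|R_l-\xi_l|,$$

whence $\|U_k-\widetilde U_k\|_r\le\kappa\Delta$.

Next, $\widetilde U_l=(1-\eta s_l)\widetilde U_{l-1}+\eta Z_l$ for some $s_l\in[q,p]$. Compare this with the linear filter $V_l=\eta\sum_{i\le l}\beta^{l-i}Z_i$:

$$\widetilde U_l-V_l=(1-\eta s_l)(\widetilde U_{l-1}-V_{l-1})-\eta(s_l-q)V_{l-1}.$$

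It follows that $\|\widetilde U_k\|_r\le\kappa\max_{l\le k}\|V_l\|_r$. The last term of (8) has norm at most $\kappa\Delta+\kappa\gamma\|\xi_1\|_r$. So (10) holds with

$$\varepsilon_k=\kappa\max_{l\le k}\|V_l\|_r+\kappa\gamma\|\xi_1\|_r.$$

Under ergodicity, for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\|Z_1+\dots+Z_i\|_1\le\varepsilon i+C_\varepsilon$ for all $i$. Abel summation gives $\|V_l\|_1\le\varepsilon/q+\eta C_\varepsilon$, and hence $\varepsilon_k\to0$. Under summable autocovariances,

$$\|V_l\|_2^2\le\frac\eta q\sum_{i\in\mathbb Z}|\mathrm{Cov}(Z_0,Z_i)|,$$

which gives the stated rate. □

**Proof of Proposition 2.** Consider laws on $\{0,1,2\}$ with three positive masses and $pP(2)<qP(0)$. Put $D=qP(0)+p(1-P(0))$. The expectile is

$$\theta=p\,(1-P(0)+P(2))/D\in(0,1).$$

Since $p\ne q$, the pair $\vartheta=(D,\theta)$ is a smooth coordinate system on this family. By convexity,

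$$\mathbb E_\vartheta\psi(Y-t)\ge D(\theta-t)\quad\text{for all }t,\text{ with equality for }t\in[0,1]. \tag{14}$$

Let $\Gamma$ be a closed disc in the coordinate domain, with centre $(D_0,\theta_0)$. Let $w$ be a smooth radial probability density supported in $\Gamma$. Suppose that $n\,\mathbb E_\vartheta(T_n-\theta)^2\le(1+\delta)\sigma^2$ on $\Gamma$ along a subsequence. We show that $\delta$ cannot be small. Put

$$\Delta_n=\sqrt n\,(T_n-\theta),\qquad Z_n=n^{-1/2}\sum_{i\le n}\psi(Y_i-\theta)/D.$$

*Step 1: near-efficiency forces $\Delta_n$ to be close to $Z_n$.* We integrate by parts, as in the van Trees inequality [12]. Let $u$ be the smooth vector field defined by $\partial_uP(y)=P(y)\psi(y-\theta)/D$. Differentiating $\mathbb E\psi(Y-\theta)=0$ gives $\partial_u\theta=\sigma^2$. Thus

$$\partial_u\mathbb E_\vartheta(T_n-\theta)=\mathbb E_\vartheta(\Delta_nZ_n)-\sigma^2.$$

Integrating against $w$, we get

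$$\int w\,\big(\mathbb E_\vartheta(\Delta_nZ_n)-\sigma^2\big)=-\int\operatorname{div}(wu)\,\mathbb E_\vartheta(T_n-\theta)=O(n^{-1/2}).$$

Since $\mathbb E_\vartheta Z_n^2=\sigma^2$, it follows that

$$\int w\,\mathbb E_\vartheta(\Delta_n-Z_n)^2\le\delta\int w\sigma^2+o(1). \tag{15}$$

*Step 2: a slowly rotating parameter.* Let $\vartheta(s)$ be the rotation of $\vartheta$ by the angle $s$ about the centre, oriented so that $\theta'(0)=D-D_0$. Draw $\vartheta$ from $w$. Given $\vartheta$, let the $Y_t$ be independent, with parameters $\vartheta((t-n-1)n^{-3/2})$. This sequence is stationary, because $w$ is invariant under rotation.

Let $Q_\vartheta$ be the conditional law of $Y_1,\dots,Y_n$. Validity and (14) give

$$\int wD\,\mathbb E_{Q_\vartheta}\Delta_n\ge0.$$

The density of $Q_\vartheta$ with respect to the i.i.d. law with parameter $\vartheta$ has second moment at most $\prod_{i\le n}(1+Ci^2n^{-3})\le e^C$, uniformly on $\Gamma$. By the Cauchy–Schwarz inequality and (15),

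$$\int wD\,\big|\mathbb E_{Q_\vartheta}(\Delta_n-Z_n)\big|\le C'\sqrt\delta+o(1),$$

where $C'$ depends only on $p$ and $w$.

Write $(D_i,\theta_i)=\vartheta(-in^{-3/2})$ for $1\le i\le n$. The equality case of (14) gives, uniformly on $\Gamma$,

$$\mathbb E_{Q_\vartheta}Z_n=n^{-1/2}\sum_{i=1}^n\frac{D_i}{D}(\theta_i-\theta)=-\frac{D-D_0}2+O(n^{-1/2}).$$

Combining the last three displays and letting $n\to\infty$, we obtain

$$0<\tfrac12\int w\,(D-D_0)^2=\tfrac12\int wD\,(D-D_0)\le C'\sqrt\delta.$$

This is impossible for small $\delta$. □

## 7. Appendix

### 7.1. Monotonicity under conditioning

Every law-invariant convex risk measure on the bounded variables of an atomless probability space satisfies

$$\rho(\mathbb E[Z\mid\mathcal A])\le\rho(Z) \tag{16}$$

for every bounded $Z$ and every sub-$\sigma$-field $\mathcal A$. See [10, Section 4.5] and [8]. The Fatou property assumed in [10] is automatic [15, 21].

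### 7.2. A partition estimator

The following construction is a variant of the prototype rule of Györfi and Weiss [13]. The argument is the standard one for partitioning estimates [14].

Fix a dense sequence $(c_i)$ in $\mathcal F$, and let $r=\lfloor\sqrt k\rfloor$. Let $c(x)$ be the point nearest to $x$ among $c_1,\dots,c_r$, with ties broken by the index. Given $k$ pairs, let $\widehat P_x$ be the empirical law of the responses with $c(X_i)=c(x)$. If there are none, let it be the point mass at zero. Put $f(x)=\rho(\widehat P_x)$.

**Lemma 3.** *Assume (H1). For i.i.d. pairs with $|Y|\le M$, and an independent covariate $X$ with the same law as the $X_i$, we have $\mathbb E|f(X)-\rho(P_X)|\to0$ as $k\to\infty$.*

**Proof of Lemma 3.** Let $\mu$ be the law of $X$. Fix $y$, put $m(x)=P_x((-\infty,y])$, and let $m_r$ be the average of $m$ over each cell.

For a bounded Lipschitz function $g$, the function $g\circ c$ is constant on cells and tends to $g$ pointwise. Such functions $g$ are dense in $L^1(\mu)$, and averaging over cells is a contraction. Hence $m_r\to m$ in $L^1(\mu)$.

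A cell $C$ contains a binomial number $\nu$ of observations. On that cell, the expected distance between $\widehat P_x((-\infty,y])$ and $m_r(x)$ is at most

$$\mathbb E\sqrt{2/(\nu+1)}\le\sqrt{2/(k\mu(C))}.$$

Summing with weights $\mu(C)$ gives at most $\sqrt{2r/k}$, which tends to zero. Integrating over $y\in[-M,M]$, we obtain $\mathbb EW(\widehat P_X,P_X)\to0$ by dominated convergence. Lemma 1(b) completes the proof. □
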